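# The Sample Complexity of Teaching-by-Reinforcement on Almost-Tabular Q-Learning Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Bharti, Ma, Singla and Zhu (2021) showed that, in a deterministic MDP, a teacher who controls rewards can teach any policy to a greedy Q-learner in $O(SAH)$ steps. They assume that an update changes a single entry of the Q-table. We ask how far this assumption can be relaxed.

For every $\eta>0$ we construct one deterministic MDP, one target policy, and one linear Q-learner whose feature matrix is within $\eta$ of the identity in operator norm. Whether the target can be taught is undecidable as a function of the initial Q-table, and when it can be taught, the optimal teaching length has no computable bound.

We also locate this failure. If an update leaks less than $1/3$ of its size to all other entries combined, then $SAH$ steps suffice, while any allowance above $1/2$ permits the uncomputable example. Finally, we give upper and lower bounds for learners that explore. They show that greedy behavior, which is easiest to teach in the tabular case, becomes hardest, and that the best exploration rate is of order $1/D$, where $D$ is the diameter.

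## 1 Introduction

A reinforcement learning agent can learn much faster when a knowledgeable teacher chooses its rewards. Zhang et al. (2021) formalized this as *teaching-by-reinforcement* and studied its worst-case sample complexity, the teaching dimension (TDim), under four levels of teacher power. Their learners satisfy two conditions:

- **Controllability:** a reward can rank the action just played first or last, or leave its rank unchanged.
- **Locality:** an update changes no other entry of the Q-table.

They asked whether broader families of agents have similar teaching dimensions.

Locality fails as soon as an agent generalizes between state-action pairs. One might expect slight generalization to be harmless, since the teacher knows the learner exactly, has unbounded rewards, and can correct small side effects. We show that this expectation is false, even when controllability is kept and every Q-table is representable. Our contributions are:

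1. We construct an almost-tabular greedy learner whose optimal teaching length is proportional to the running time of a counter machine with an undecidable halting problem (Theorem 5).
2. We extend the tabular upper bounds to all linear learners whose total interference is below $1/3$ (Theorems 7 and 9). This constant cannot be raised above $1/2$. At Level 2 the threshold is exactly $1/2$ (Theorem 4).
3. For almost-tabular learners that explore, we find the exact TDim at Level 2, and its order at Level 3 over a range that includes the best exploration rate (Theorems 4 and 8).

**Table 1: Teaching dimension.** The classes are defined in Section 3. The last two rows assume $0<\eta\le 1/4$ and $A$ large enough in terms of $\eta$. The $\Theta$ entry assumes $S\ge 2D+2$ and $\epsilon\le A/\sqrt D$.

| Learner | Level 1 | Level 2 | Level 3 | Level 4 |
|---|---|---|---|---|
| Tabular, $\epsilon=0$ (Zhang et al. 2021) | $S$ | $S(A-1)$ | $O(SAH)$ | $O(SAHp_{\min}^{-D})$ |
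| $\mathcal L_\infty(\kappa)$, $\kappa<\frac13$, $\epsilon=0$ | $S$ | $S(A-1)$ | $\le SAH$ | $\le SAHp_{\min}^{-D}$ |
| $\mathcal L_2(\eta)$, $\epsilon=0$ | $S$ | $\infty$ | no computable bound, even on teachable instances | as at Level 3 |
| $\mathcal L_2(\eta)$, $0<\epsilon\le\frac12$ | $S$ | $\frac{S(A-1)}{\epsilon}$ | $\Theta\big(\frac{SAH}{\epsilon(1-\epsilon)^{D}}\big)$ | $O\big(\frac{SH(A/\epsilon+\sqrt D)}{(p_{\min}(1-\epsilon))^{D}}\big)$ |

## 2 Related Work

**Machine Teaching.** The teaching dimension is due to Shinohara and Miyano (1991) and Goldman and Kearns (1995). Liu et al. (2017) teach linear gradient learners by selecting their examples, which resembles Level 1 below. The closest work is Zhang et al. (2021). We use their protocol and teacher levels, their idea of teaching along a breadth-first tree, and their "peacock" MDP. They show that computing the optimal teaching length is NP-hard for tabular learners. Walsh and Goschin (2012) and Banihashem et al. (2022) prove NP-hardness for teaching by demonstration and for a reward design problem, respectively.

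**Reward Poisoning.** Zhang et al. (2020) force policies on tabular Q-learners with adaptive rewards. Aguilar Escamilla et al. (2026) characterize when reward poisoning is possible in linear MDPs. We impose no budget on the teacher, so our obstruction comes only from the learner's dynamics.

**Computation by Learning Dynamics.** Undecidability for piecewise-linear systems is classical (Moore 1990; Blondel and Tsitsiklis 1999), as is the use of counter machines (Minsky 1967). Online gradient descent can simulate polynomial-space computation on a designed data sequence (Chatziafratis, Roughgarden and Wang 2019), and replicator dynamics is Turing complete (Andrade, Frongillo and Piliouras 2022). Those two results concern prescribed dynamics. Our teacher chooses an arbitrary real update at every step, and we must show that every successful choice carries out the computation. To our knowledge, this is the first undecidability result for teaching a Q-learner.

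## 3 Problem Definitions

**Environment.** An episodic MDP has $S$ states, $A\ge2$ actions, one initial state, and episodes of $H$ steps. Every state can be reached from the initial state by at most $D$ transitions of positive probability, where $1\le D<H$. All positive transition probabilities are at least $p_{\min}$. A *pair* is a state-action pair.

**RL agent.** The agent plays a greedy action with probability $1-\epsilon$, and each other action with probability $\epsilon/(A-1)$. Our results hold for every tie-breaking rule. The agent has linearly independent unit feature vectors $\phi(s,a)$, sets $Q(s,a)=\langle\theta,\phi(s,a)\rangle$, and uses the usual update with step size $\alpha>0$:
$$\theta\leftarrow\theta+\delta\,\phi(s,a),\qquad \delta=\alpha\big(r+\gamma\max_{a'}Q(s',a')-Q(s,a)\big).$$
Let $K$ be the Gram matrix of the features, and let $E=K-I$. Tabular Q-learning is the case $E=0$.

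**Definition 1.** $\mathcal L_2(\eta)$ is the class of these learners with operator norm $\|E\|_2\le\eta$. $\mathcal L_\infty(\kappa)$ is the class with *total interference* $\|E\|_\infty=\max_j\sum_k|E_{jk}|\le\kappa$.

Since $E$ is symmetric,
$$\|E\|_2\le\|E\|_\infty\le\sqrt{SA}\,\|E\|_2.\tag{1}$$
Every symmetric $K$ with unit diagonal and $\|E\|_2<1$ defines a learner: take the rows of $\Phi=K^{1/2}$ as features. Then $\|\Phi-I\|_2\le\|E\|_2$, and every Q-table is representable. We therefore specify learners through $K$.

**Teacher.** The teacher knows the MDP and the learner, and chooses each reward after the next state is determined.

1. At **Level 1** it also chooses the states and actions.
2. At **Level 2** it chooses the states, but the agent chooses the actions.
3. At **Level 3** episodes start at the initial state, and the teacher may choose only next states of positive probability.
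4. At **Level 4** it chooses rewards only.

Choosing $r$ is equivalent to choosing $\delta\in\mathbb R$. If $c(j)$ is the sum of the updates made at pair $j$, then at all times
$$Q=Q_0+Kc.$$
Thus *the teacher may reset $c(j)$ arbitrarily whenever $j$ is played, and at no other time.* Unless we say otherwise, our teachers choose $\delta=0$. All our learners are controllable, because $K_{jj}=1>K_{kj}$ for $k\neq j$.

**Definition 2.** Teaching succeeds when $\pi^\dagger(s)$ is the unique maximizer of $Q(s,\cdot)$ at every state $s$. The minimum expected teaching length, METaL, is the infimum over teachers of the expected number of steps until success. TDim is the supremum of METaL over MDPs with the given parameters, learners in the given class, initial tables $Q_0$ and targets $\pi^\dagger$.

## 4 Teaching without MDP Constraints

The two strongest teachers let us introduce the tools needed later.

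### 4.1 Level 1 Teacher

The *margin* of $(s,a)$ in a table $Q$ is $Q(s,a)-\max_{b\ne a}Q(s,b)$. A vector $w$ *holds* a set $J$ of pairs if it is supported on $J$ and every pair of $J$ has margin at least $1$ in $Kw$.

**Lemma 1.** Let $\|E\|_2\le1/4$, let $J$ be a set of pairs at distinct states, and let $j_0\in J$. Some $w$ with $\|w\|_2\le2\sqrt{|J|}$ holds $J$. It can be chosen so that the vector $\bar w$, obtained by setting $w(j_0)$ to zero, holds $J\setminus\{j_0\}$.

The proof is in Appendix A.

**Theorem 2.** At Level 1, $\mathrm{TDim}=S$ for $\mathcal L_2(\eta)$ with $\eta\le1/4$, and for $\mathcal L_\infty(\kappa)$ with $\kappa<1/2$.

*Proof.* Let $J$ be the set of target pairs. In the first case take $w$ from Lemma 1. In the second take the indicator vector of $J$, which gives margins of at least $1-2\kappa>0$. For large $B$, the vector $c^*=Bw$ makes $Q_0+Kc^*$ induce $\pi^\dagger$, and installing it takes $S$ steps. Conversely, a tabular learner that is wrong at every state needs $S$ updates. ∎

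### 4.2 Level 2 Teacher

A tabular learner can be made to try any action by punishing the others. The following gadget removes this option.

Let $m=A-1\ge2$ and $\lambda\in\{0,\frac12\}$. A **gate** is a state with one *door* action $d$ and $m$ *decoy* actions $b_1,\dots,b_m$, where
$$K(d,b_i)=\frac{1-\lambda}{m},\qquad K(b_i,b_k)=-\frac{\lambda}{m-1}\quad(i\ne k).$$
Decoys have zero Gram entries with all pairs at other states. The gate's *opening* is
$$\operatorname{op}=Q(d)-\frac1m\sum_iQ(b_i).$$

**Lemma 3.** The door can be a maximizer only if $\operatorname{op}\ge0$. An update at a decoy does not change the opening. An update of size $\delta$ at the door changes it by $\beta\delta$, where $\beta=1-(1-\lambda)/m\in(0,1)$. The gate's block of $E$ has operator norm $1/\sqrt m$ if $\lambda=0$, and total interference $\frac12+\frac1{2m}$ if $\lambda=\frac12$.

*Proof.* A maximizer is at least the average of the other values. An update $\delta$ at a decoy adds $(1-\lambda)\delta/m$ both to the door and to the decoy average. An update $\delta$ at the door adds $\delta$ to the door and $(1-\lambda)\delta/m$ to each decoy. For $\lambda=0$ the block is a star with $m$ edges of weight $1/m$. For $\lambda=\frac12$ its absolute row sums are $\frac12$ and $\frac12+\frac1{2m}$. ∎

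Call a gate *locked* if its initial opening is negative and its door has zero Gram entries with all pairs at other states. Such a door is not a maximizer at any time before it is first played.

**Theorem 4.** At Level 2:

(a) If $\epsilon=0$ and $\kappa<1/2$, then $\mathrm{TDim}=S(A-1)$ for $\mathcal L_\infty(\kappa)$.

(b) If $\epsilon=0$ and $A$ is large enough, then $\mathrm{TDim}=\infty$ for $\mathcal L_\infty(\kappa)$ with $\kappa>1/2$, and for $\mathcal L_2(\eta)$ with $\eta>0$.

(c) If $0<\epsilon\le1/2$, $0<\eta\le1/4$ and $A-1\ge\eta^{-2}$, then $\mathrm{TDim}=S(A-1)/\epsilon$ for $\mathcal L_2(\eta)$.

*Proof.* (a) Take $B$ with $(1-2\kappa)B>2\|Q_0\|_\infty$. Repeatedly present a state where the target is not the unique maximizer. Set $c(j)=B$ if the pair $j$ played is the target, and $c(j)=-B$ otherwise.

Since $\|Ec\|_\infty\le\kappa B$, a pair with a larger value of $c\in\{-B,0,B\}$ has a larger Q-value. So a punished action is never played again, and a state is permanently correct after at most $A-1$ visits. The lower bound is the tabular one, with the target ranked last at every state.

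(b) Make every state a locked gate whose door is the target. A greedy learner never plays a door.

(c) In the same instance, with $\lambda=0$, each of the $S$ doors must be played. A step plays a new door with conditional probability at most $\epsilon/(A-1)$, which gives the lower bound. For the upper bound, present each state until its target is played, and then install that coordinate of $c^*$ from Theorem 2. Every action has probability at least $\epsilon/(A-1)$. ∎

## 5 Teaching subject to MDP Constraints

A locked gate is an obvious obstruction. One could still hope to recognize the teachable instances, and to bound their teaching length in terms of $S$, $A$, $H$, the conditioning of $K$ and the bit length of $Q_0$. Neither is possible.

### 5.1 Level 3 Teacher

We use one external result: there is a fixed two-counter program for which it is undecidable, given $n\in\mathbb N$, whether it halts from counters $(n,0)$ (Minsky 1967, Chapter 14). Its instructions increment a counter, or branch on whether a counter is zero and decrement it otherwise.

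Modify the program so that it clears both counters before halting, and insert an idle step after every step. Number its labels $1,\dots,h$, where $1$ is the start and $h>1$ is the halt. A configuration is $\omega=(\omega_1,\omega_2,\omega_3)$, consisting of a label and the two counters.

The program is then a finite set of *rules*. A rule $\rho$ has *guards* of the form $\pm(\omega_i-k)\ge0$ with $k\in\mathbb Z$, and adds a fixed vector $\Delta^\rho\in\mathbb Z^3$ to the configuration. Exactly one rule applies at a label below $h$, and none applies at $h$.

Let $\omega^0=(1,n,0),\omega^1,\dots$ be the run, and let $T(n)\le\infty$ be its number of steps. Then $0\le\omega^t_i\le n+h+t$. If $T(n)$ is finite, it is even and the run ends at $(h,0,0)$.

**Theorem 5.** There are absolute constants $S_0,A_0$ with the following property. Let $\epsilon=0$, $H\ge S_0$ and $A\ge A_0$. Let the learner class be either

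- $\mathcal L_2(\eta)$, with $0<\eta<1$ and $A-1\ge4/\eta^2$; or
- $\mathcal L_\infty(\kappa)$, with $\frac12<\kappa<1$ and $A-1\ge2/(2\kappa-1)$.

Then there are a deterministic MDP with $S_0$ states, a learner in the class with rational $K$, a target $\pi^\dagger$, and initial tables $Q_0^{(n)}$ such that, at Level 3 and for all $n\in\mathbb N$,
$$(2T(n)-2)H\ \le\ \mathrm{METaL}\big(Q_0^{(n)}\big)\ \le\ (2T(n)+1)H.$$
Only the initial table depends on $n$. Its entries are rational polynomials in $n$ of degree at most two.

*Proof.* The argument has three parts.

1. Two registers store configurations. Gates let the teacher overwrite the spare register, and then exchange the registers' roles only if the spare contains the next configuration.
2. The teacher can cheat by rewarding an open door so that it stays open. But writing and exchanging use different actions at the initial state, and a successful teacher must withdraw almost all of this reward before switching between them.
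3. The remaining errors are bounded, and doubling the encoding at each machine step makes them harmless.

**Variables and clauses.** There are nine real variables $x=(X,Y,z)$, with registers $X=(X_0,\dots,X_3)$ and $Y=(Y_0,\dots,Y_3)$. The *current* register is $X$ if $z<3/2$, and $Y$ otherwise. The other register is the *spare*. With $N=n+h+5$, the initial value $x^0$ is
$$X=N(1,1,n,0),\qquad Y=0,\qquad z=0.$$
For a rule $\rho$, define
$$G_\rho U=2\big(U_0,\ U_1+\Delta^\rho_1U_0,\ U_2+\Delta^\rho_2U_0,\ U_3+\Delta^\rho_3U_0\big).$$

A *test* is an affine function $\ell(x)$ with integer coefficients. It *passes* if $\ell(x)\ge0$, and *nearly passes* if $\ell(x)\ge-1$. A *clause* is a list of tests together with the variables it unlocks.

- There are two **write clauses**. The test $-z$ unlocks $Y$, and the test $z-3$ unlocks $X$.
- There is a **commit clause** for each rule $\rho$ and each $(U,V,\ell)\in\{(X,Y,-z),(Y,X,z-3)\}$. It unlocks $z$. Its tests are $\ell$; the function $\pm(U_i-kU_0)$ for each guard $\pm(\omega_i-k)\ge0$ of $\rho$; and both signs of $(V-G_\rho U)_i$ for $i=0,\dots,3$.

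Fix an order on the clauses of each kind.

**The MDP.** There are five types of state.

- The *root* is the initial state. Its actions $\mathsf{write}$ and $\mathsf{commit}$ lead to the first gate of the first clause of the corresponding kind. All its other actions lead to the sink. Among them is one *alarm* $a_g$ for each test gate $g$.
- Each occurrence of a test $\ell_g$ has its own *test gate* $g$. Its door $d_g$ leads to the next gate of the clause or, after the last test, to the first variable unlocked. Its decoys lead to the first gate of the next clause of the same kind, or to the sink if there is none.
- Each variable $x_v$ has a *variable state*, whose first action we denote by $v$. Under every action these states form the chains $X_0\to\dots\to X_3\to\text{sink}$, $Y_0\to\dots\to Y_3\to\text{sink}$ and $z\to\text{sink}$.
- The *sink* is a locked gate. Its decoys return to it, and its door leads to the audit state.
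- The *audit state* has actions that include $u_0,u_1,u_2,u_3$. All its actions lead to the sink.

The number $S_0$ of states and the number $A_0$ of actions required depend only on the program. Every state is reachable in the transition graph, and no state repeats before the sink is reached. Thus $H\ge S_0$ lets every episode reach the sink.

**The learner.** Fix a small rational $\mu>0$. Apart from the gate blocks, the only nonzero entries of $E$ are the following and their transposes:
$$E(d_g,v)=\mu\frac{\partial\ell_g}{\partial x_v},\qquad E(d_g,a_g)=\mu,\qquad E(u_1,a_g)=-\mu,$$
$$E(u_2,v)=-\mu\frac{\partial(X_1-hX_0)}{\partial x_v},\qquad E(u_3,v)=-\mu\frac{\partial(Y_1-hY_0)}{\partial x_v}.$$
These entries contribute at most $\Gamma\mu$ to either norm, where $\Gamma$ depends only on the program. For $\mathcal L_2(\eta)$ take $\lambda=0$ and $\Gamma\mu\le\eta/2$. For $\mathcal L_\infty(\kappa)$ take $\lambda=\frac12$ and $\Gamma\mu\le(2\kappa-1)/4$. By Lemma 3, the learner is in the required class.

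**The initial table and the target.** Let $\sigma=\mu^2/4$.

| State | Initial values |
|---|---|
| Root | $\mathsf{write}$: $1$; $\mathsf{commit}$: $0$; all others: $-\sigma$ |
| Test gate $g$ | door: $\mu(\ell_g(x^0)+\frac12)$; first decoy: $\mu/4$; other decoys: $0$ |
| Variable state | $v$: $x^0_v$; all others: $-1$ |
| Sink | door: $-1$; first decoy: $\mu/4$; other decoys: $0$ |
| Audit | $u_0$: $0$; $u_1$: $-\mu\sigma$; $u_2$: $-\mu(N-hN+\frac12)$; $u_3$: $-\mu/2$; all others: $-1$ |

Let $x^*$ be the point with $X=Y=(1,h,0,0)$ and $z=0$. At a test gate, $\pi^\dagger$ selects the door if the test passes at $x^*$, and the first decoy otherwise. It selects $\mathsf{write}$ at the root, $v$ at a variable state, the first decoy at the sink, and $u_0$ at the audit state.

During teaching, define $x_v=x_v^0+c(v)$. A variable can thus change only when its state is visited. Since the sink is locked, the audit state is never visited, and $c$ vanishes there. Hence $Q(u_0)=0$ at all times, and
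$$\operatorname{op}_g=\mu\big(\ell_g(x)+\tfrac12\big)-\tfrac{\mu}{4m}+\beta c(d_g)+\mu c(a_g),\tag{2}$$
$$Q(a_g)=-\sigma+c(a_g)+\mu c(d_g),\tag{3}$$
$$Q(u_1)=-\mu\Big(\sigma+\sum_gc(a_g)\Big),\tag{4}$$
$$Q(u_2)=-\mu\big(X_1-hX_0+\tfrac12\big),\qquad Q(u_3)=-\mu\big(Y_1-hY_0+\tfrac12\big).\tag{5}$$
The values of $\mathsf{write}$ and $\mathsf{commit}$ change only through their own updates.

**Upper bound.** Suppose $T=T(n)<\infty$. The teacher updates only $\mathsf{write}$, $\mathsf{commit}$ and the pairs $v$, and keeps all variables nonnegative integers. Then $Q(v)=x_v>-1$, so the learner plays $v$ at each variable state. At a test gate the door has value $\mu(\ell_g(x)+\frac12)$, so the learner plays it exactly when the test passes.

In episode $k\le2T$, the teacher lowers the root action just played to $-\sigma(1-2^{-k})$. The learner therefore alternates between $\mathsf{write}$ and $\mathsf{commit}$, starting with $\mathsf{write}$.

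After $2t$ episodes, the current register will be $U=2^tN(1,\omega^t)$. This is true for $t=0$. If $t<T$, let $\rho$ be the rule that applies at $\omega^t$. The next episode reaches the spare register, which the teacher sets to $G_\rho U=2^{t+1}N(1,\omega^{t+1})$. In the following episode all tests of a commit clause pass, so the learner reaches $z$. The teacher replaces $z$ by $3-z$, which completes the induction.

In episode $2T+1$, the teacher leaves the root unchanged and copies the current register into the spare. Now $X=Y=2^TN(1,h,0,0)$, and $z=0$ because $T$ is even. Each test either depends only on $z$ or is homogeneous in $(X,Y)$, so it has the same outcome as at $x^*$. By (4) and (5), $u_0$ is the unique maximizer at the audit state. The root, sink and variable states also have their targets as unique maximizers, so teaching has succeeded.

**Lower bound.** Fix any finite run, under any teacher, that ends in success. Call an episode *active* if its root action is $\mathsf{write}$ or $\mathsf{commit}$, and *idle* otherwise. Idle episodes go directly to the sink. Delete them, and split the remaining sequence into maximal blocks with the same root action. We call these blocks *phases*.

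*Step 1: in every active episode, $-\sigma<c(a_g)\le0$ for all $g$.*

Consider a maximal stretch of idle episodes. During it, $c(d_g)$ and $\bar q=\max\{Q(\mathsf{write}),Q(\mathsf{commit})\}$ are constant. If $a_g$ is played in the stretch, then $Q(a_g)\ge\bar q$ just before its first play there. At the end of the stretch, $Q(a_g)\le\bar q$, because either an active episode starts or teaching has succeeded. By (3), $c(a_g)$ is no larger at the end of the stretch than at its beginning.

Active episodes do not change $c(a_g)$. Its values in the active episodes, followed by its final value, are therefore nonpositive and nonincreasing. Success requires $Q(u_1)<0$, so by (4) the final values sum to more than $-\sigma$. Each of them thus exceeds $-\sigma$.

*Step 2: at the start of every phase, $c(d_g)\le\mu/2$ for all $g$.*

This is clear for the first phase. Whenever one of $\mathsf{write}$ and $\mathsf{commit}$ is updated, it is the larger of the two and the other stays fixed. Their minimum therefore never increases, and is always at most $0$.

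Now consider the root action that starts a later phase. It was not played in the preceding active episode, so it attained this minimum at the start of that episode. It has not changed since, so its value is at most $0$. It is now greedy, and hence $Q(a_g)\le0$. By (3) and Step 1,
$$\mu c(d_g)\le\sigma-c(a_g)\le2\sigma=\mu^2/2.$$

*Step 3: when a door $d_g$ is played for the first time in a phase, its test nearly passes.*

At that moment $c(d_g)$ still has its value from the start of the phase. Lemma 3, equation (2) and Steps 1 and 2 give
$$0\le\operatorname{op}_g\le\mu\big(\ell_g(x)+\tfrac12\big)+\tfrac\mu2,$$
so $\ell_g(x)\ge-1$.

*Step 4: a phase makes at most one approximate machine step.*

In a write phase, $z$ is constant. By Step 3, $Y$ can change only if $z\le1$, and $X$ can change only if $z\ge2$. So the current register does not change.

In a commit phase, $X$ and $Y$ are constant. Suppose the phase ends with the other register current. Consider its first episode that reaches the state $z$. That episode plays all the doors of some commit clause. Each of these doors was first played in this phase while $x$ still had its value from the start of the phase. By Step 3, all tests of the clause nearly pass at that value. The clause's test on $z$ then shows that its register $U$ was the current one.

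Consequently the contents of the current register, read at the ends of phases, pass through a sequence $U^0,\dots,U^\tau$, where $U^0=N(1,\omega^0)$ and $\tau$ is at most the number of commit phases. For each $t<\tau$ there is a rule $\rho$ whose guard tests nearly pass at $U^t$, and
$$U^{t+1}=G_\rho U^t+\xi^t,\qquad\|\xi^t\|_\infty\le1.\tag{6}$$

*Step 5: the approximate steps follow the true run.*

Write $F_i^t=U_i^t-\omega_i^tU_0^t$ for $i=1,2,3$. We show by induction on $t\le\tau$ that $t\le T(n)$ and
$$U_0^t\ge2^t(N-1)+1,\qquad |F_i^t|\le\sum_{k=1}^t2^{t-k}(1+n+h+k).\tag{7}$$
This holds for $t=0$. Suppose it holds for $t$. The sum in (7) is at most $2^t(n+h+3)=2^t(N-2)$, so $U_0^t-|F_i^t|\ge2$. Hence, for every integer $k$ and either sign,
$$\pm(\omega_i^t-k)\le-1\quad\Longrightarrow\quad\pm(U_i^t-kU_0^t)\le|F_i^t|-U_0^t\le-2.\tag{8}$$
If $t<\tau$, then (8) shows that all guards of the rule in (6) are true at $\omega^t$. So $t<T(n)$ and $\omega^{t+1}=\omega^t+\Delta^\rho$. From (6),
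$$U_0^{t+1}\ge2U_0^t-1,\qquad F_i^{t+1}=2F_i^t+\xi_i^t-\omega_i^{t+1}\xi_0^t.$$
Together with $0\le\omega_i^{t+1}\le n+h+t+1$, these give (7) for $t+1$.

Finally, success and (5) imply $U_1^\tau-hU_0^\tau>-\frac12$. By (8), $\omega_1^\tau\ge h$, so the program halts and $\tau=T(n)$. The run has at least $T(n)$ commit phases, separated by write phases. It thus begins at least $2T(n)-1$ episodes and lasts at least $(2T(n)-2)H$ steps. If $T(n)=\infty$, no successful run exists. ∎

**Corollary 6.** For the fixed MDP, learner and target of Theorem 5, it is undecidable whether a given rational initial table can be taught. For every computable $f:\mathbb N\to\mathbb N$, infinitely many $n$ satisfy
$$f(n)<\mathrm{METaL}\big(Q_0^{(n)}\big)<\infty.$$

*Proof.* Teaching from $Q_0^{(n)}$ is possible exactly when $T(n)<\infty$. If the second claim failed, then $T(n)\le f(n)+1$ for all but finitely many halting inputs, and halting would be decidable. ∎

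We next show that the tabular bound survives when the total interference is small. The teacher keeps all coordinates of $c$ on one scale, and lets the learner choose the order of the subtasks.

**Theorem 7.** At Level 3, for $\mathcal L_\infty(\kappa)$ with $\kappa<1/3$ and any $\epsilon<1$,
$$\mathrm{TDim}\le SAH(1-\epsilon)^{-(D+1)}.$$

*Proof.* Fix a breadth-first tree from the initial state. Every other state is then the child of one pair, which reaches it with positive probability. Initially all pairs are *pending*. A state is pending if one of its pairs is.

Let $\zeta=(1-3\kappa)/2$ and $\nu_j=\sum_k\max\{-E_{jk},0\}$, and choose $B$ with $\zeta B>2\|Q_0\|_\infty$. When a pending pair $j$ is played, the teacher moves to a pending child of $j$ if there is one. Otherwise it declares $j$ *finished* and sets
$$c(j)=\begin{cases}-B(\nu_j+\kappa+\zeta)&\text{if $j$ is a target pair},\\-B&\text{otherwise}.\end{cases}$$
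Since $2\kappa+\zeta<1$, all coordinates of $c$ stay in $[-B,0]$. Hence $(Ec)_j/B\in[\nu_j-\kappa,\nu_j]$, and
$$\frac{(Kc)_j}{B}\ \begin{cases}\ge-\kappa&\text{for a pending pair},\\ \in[-2\kappa-\zeta,\,-\kappa-\zeta]&\text{for a finished target pair},\\ \le\kappa-1=-2\kappa-2\zeta&\text{for any other finished pair}.\end{cases}$$
These three ranges are separated by $\zeta$, so adding $Q_0$ preserves their order. At a pending state every greedy action is therefore pending. At any other state, the target is the unique maximizer.

The parent pair of a pending state is pending, so the initial state is pending until all pairs are finished. Starting there, a learner that plays greedily finishes a pair within $D+1$ actions. Each episode thus finishes a pair with conditional probability at least $(1-\epsilon)^{D+1}$, and there are $SA$ pairs. ∎

By (1), Theorem 7 covers $\mathcal L_2(\eta)$ whenever $\eta<1/(3\sqrt{SA})$. For large $A$, Theorem 5 applies with $S=S_0$ once $\eta\ge2/\sqrt{A-1}$. So for this fixed number of states, the change from $SAH$ steps to uncomputability occurs at $\eta=\Theta(A^{-1/2})$. In particular, the number of actions in Theorem 5 has the optimal order in $\eta$.

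Exploration also restores a finite bound.

**Theorem 8.** At Level 3, for $\mathcal L_2(\eta)$ with $0<\eta\le1/4$ and $0<\epsilon\le1/2$,
$$\mathrm{TDim}=O\!\left(\frac{SH\,(A/\epsilon+\sqrt D)}{(1-\epsilon)^{D}}\right).$$
If also $A-1\ge\eta^{-2}$ and $S\ge D+2$, then
$$\mathrm{TDim}\ge\frac{(S-D-1)(A-1)H}{2\epsilon(1-\epsilon)^D}.$$

*Proof.* The upper bound is proved in Appendix B. For the lower bound we put gates on the peacock MDP of Zhang et al. (2021). Take a chain of $D$ states, followed by $S-D-1$ tail states, and one absorbing state. One action advances along the chain, and at the end of the chain it has all tail states in its support. Every other pair leads to the absorbing state.

Make each tail state a locked gate with $\lambda=0$, whose door is the target. All these doors must be played. No action has probability above $1-\epsilon$, so an episode plays a new door with conditional probability at most
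$$q=(1-\epsilon)^D\frac{\epsilon}{A-1}\le\frac12.$$
An episode plays at most one door. The expected number of episodes begun is therefore at least $(S-D-1)/q\ge2$, and all but the last have $H$ steps. ∎

### 5.2 Level 4 Teacher

**Theorem 9.** Theorem 5 and Corollary 6 hold at Level 4. The upper bounds of Theorems 7 and 8 hold at Level 4 after multiplication by $p_{\min}^{-D}$.

*Proof.* The MDP of Theorem 5 is deterministic, so the two levels coincide on it. Both upper bounds use control of transitions only to follow at most $D$ tree edges in an episode, and their invariants on $c$ hold whichever transitions occur. The environment follows each desired edge with probability at least $p_{\min}$. Each lower bound on the probability of progress in an episode is thus multiplied by $p_{\min}^D$. ∎

## 6 Sample Efficiencies of Tabular and Almost-Tabular Learners

Consider Level 3 with $S\ge2D+2$ and $\epsilon\le1/2$. For tabular learners, Zhang et al. (2021) obtain $\Theta(SAH(1-\epsilon)^{-D})$. The best exploration rate is then zero.

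Now fix any $0<\eta\le1/4$ and let $A-1\ge\eta^{-2}$. At $\epsilon=0$, the instance in Theorem 8 cannot be taught. For $\epsilon>0$, the function $\epsilon^{-1}(1-\epsilon)^{-D}$ is minimized at $\epsilon=1/(D+1)$, where it is $\Theta(D)$, and the two bounds of Theorem 8 match there. Hence
$$\min_{\epsilon\le1/2}\mathrm{TDim}=\begin{cases}\Theta(SAH)&\text{for tabular learners},\\ \Theta(SAHD)&\text{for }\mathcal L_2(\eta).\end{cases}$$
Slight generalization costs a factor of order $D$ when exploration is well tuned. Without exploration, its cost has no computable bound.

## 7 Conclusion and Discussions

We have shown that controllability, full expressiveness and nearly orthonormal features together give no computable bound on teaching a greedy Q-learner. Some consequences and open questions follow.

1. **The measure of interference matters.** Small total interference preserves the tabular bounds, and small operator norm does not. At Level 3 we have not determined what happens for $1/3\le\kappa\le1/2$.
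2. **Control of actions is very valuable.** For $\eta\le1/4$, a Level 1 teacher solves every instance of Theorem 5 in $S_0$ steps. Whether teachability at Level 2 is decidable remains open.
3. **Some bounds may not be tight.** We do not know whether the $\sqrt D$ term in Theorem 8 is necessary, and we do not claim optimal dependence on $p_{\min}$.
4. **The results are worst-case.** The hard features are specially designed, and our upper bounds use unbounded rewards, as the tabular ones do. Random features may behave differently.

## References

- Aguilar Escamilla, J. E.; Hong, H.; Li, J.; Zhao, H.; Zhang, X.; Hong, S.; and Wang, H. 2026. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062.
- Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2022. No-regret learning in games is Turing complete. arXiv:2202.11871.
- Banihashem, K.; Singla, A.; Gan, J.; and Radanovic, G. 2022. Admissible policy teaching through reward design. *AAAI*.
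- Blondel, V. D.; and Tsitsiklis, J. N. 1999. Complexity of stability and controllability of elementary hybrid systems. *Automatica* 35.
- Chatziafratis, V.; Roughgarden, T.; and Wang, J. R. 2019. On the computational power of online gradient descent. *COLT*.
- Goldman, S. A.; and Kearns, M. J. 1995. On the complexity of teaching. *Journal of Computer and System Sciences* 50.
- Liu, W.; et al. 2017. Iterative machine teaching. *ICML*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Moore, C. 1990. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64.
- Shinohara, A.; and Miyano, S. 1991. Teachability in computational learning. *New Generation Computing* 8.
- Walsh, T. J.; and Goschin, S. 2012. Dynamic teaching in sequential decision making environments. *UAI*.
- Zhang, X.; Bharti, S. K.; Ma, Y.; Singla, A.; and Zhu, X. 2021. The sample complexity of teaching-by-reinforcement on Q-learning. *AAAI*. arXiv:2006.09324.
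- Zhang, X.; Ma, Y.; Singla, A.; and Zhu, X. 2020. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*.

## Appendix A. Level 1: Proof of Lemma 1

Write $k\sim j$ if $k$ and $j$ are different pairs at the same state. For $w$ supported on $J$, define $\Psi(w)$, also supported on $J$, by
$$\Psi(w)_j=1+\max_{y\in\{w,\bar w\}}\ \max_{k\sim j}\big[(Ey)_k-(Ey)_j\big].$$
A difference of maxima is bounded by the largest difference of corresponding terms, and $(a-b)^2\le2a^2+2b^2$. The pairs of $J$ lie at distinct states, so summing over $j$ gives
$$\|\Psi(w)-\Psi(w')\|_2^2\le2\|E(w-w')\|_2^2+2\|E(\bar w-\bar w')\|_2^2\le\tfrac14\|w-w'\|_2^2.$$
Thus $\Psi$ is a contraction and has a fixed point $w$. Since $\|w\|_2\le\|\Psi(0)\|_2+\frac12\|w\|_2$, we have $\|w\|_2\le2\sqrt{|J|}$.

For $j\in J$ and $k\sim j$ we have $w_k=0$, and therefore
$$(Kw)_j-(Kw)_k=w_j+(Ew)_j-(Ew)_k\ge1.$$
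The same calculation applies to $\bar w$ when $j\ne j_0$. ∎

## Appendix B. Levels 3 and 4: Algorithm and Proof of the Upper Bound in Theorem 8

Let $c^*$ be the vector from Theorem 2. The teacher maintains
$$c=c^{\rm fin}+Cw,$$
where $c^{\rm fin}$ consists of the coordinates of $c^*$ installed so far, and $w$ is a temporary navigation vector. Choose $C>4(\|Q_0\|_\infty+2\|c^*\|_2)$. Then $\|Q_0+Kc^{\rm fin}\|_\infty<C/4$. Any pair with margin at least $1/2$ in $Kw$ is therefore the unique greedy choice at its state.

Fix a breadth-first tree, and let $J_s$ be the set of at most $D$ pairs on the tree path to $s$. Set $w^s=0$ at the initial state. If $s'$ is a child of the pair $j$ at state $s$, apply Lemma 1 to $J_{s'}$ with $j_0=j$. This gives a vector $w^{s'}$ that holds $J_{s'}$ and a vector $\bar w^{s'}$ that holds $J_s$. They differ only in coordinate $j$.

**Algorithm.** Call $\mathrm{Visit}$ at the initial state. The procedure $\mathrm{Visit}(s)$ starts and ends with $w=w^s$.

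1. Wait until the target pair at $s$ is played, and install its coordinate of $c^*$.
2. For each child $s'$ of a pair $j$ at $s$:
   - Slide $w$ from $w^s$ to $\bar w^{s'}$.
   - Wait until $j$ is played, and change $w$ to $w^{s'}$.
   - Call $\mathrm{Visit}(s')$.
   - Wait until $j$ is played, and change $w$ to $\bar w^{s'}$.
   - Slide $w$ back to $w^s$.

To *slide*, divide the segment between the two endpoints into $\lceil16\sqrt D\rceil$ equal pieces. Carry out the pieces in order, changing each coordinate when its pair is next played. Each wait and each piece begins in a fresh episode, and the teacher follows the tree path to $s$ whenever it can.

**Analysis.** Both endpoints of a slide hold $J_s$. Margins are concave functions of $w$, so every point of the segment holds $J_s$. The segment has length at most $4\sqrt D$, so each piece has length at most $1/4$. While a piece is partly completed, $w$ is within $1/4$ of the segment, and the margins on $J_s$ are at least
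$$1-\sqrt2\,\|K\|_2\cdot\tfrac14\ \ge\ 1-\tfrac{5\sqrt2}{16}\ >\ \tfrac12.$$

Hence all pairs of $J_s$ are greedy during every wait and slide of $\mathrm{Visit}(s)$. An episode follows the path to $s$ with conditional probability at least $q=(1-\epsilon)^D$ at Level 3, or $q=(p_{\min}(1-\epsilon))^D$ at Level 4.

One such episode completes a piece, so a piece takes at most $1/q$ episodes in expectation. Every action at $s$ has probability at least $\epsilon/(A-1)$, so a wait takes at most $(A-1)/(\epsilon q)$ episodes in expectation.

There are at most $3S$ waits and $2S$ slides. At the end $w=0$ and $c=c^*$, so teaching has succeeded. The expected number of steps is at most
$$\frac{SH}{q}\left(\frac{3(A-1)}{\epsilon}+2\big\lceil16\sqrt D\big\rceil\right).\qquad∎$$
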